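# What the Triggering Times Reveal in Distributed Event-Triggered Langevin Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Encrypting the messages of an event-triggered algorithm does not hide when they are sent. We ask what these times reveal about the data in the distributed event-triggered unadjusted Langevin algorithm (DETULA) of Bhar, Bai, George and Busart. For smooth dissipative energies in dimension at least two, on any connected graph, we prove that the decay conditions used for its convergence also keep the total leakage finite. The laws of the entire infinite timing record under any two data sets are mutually absolutely continuous, and shifting the schedules makes their total variation distance arbitrarily small. The condition on the triggering threshold is sharp for a single agent and for networks with proportional step sizes: when it fails, the times determine the trace of a Gaussian posterior's precision matrix exactly. The restriction on the dimension is also needed. For a scalar parameter there are schedules under which the times reveal the samples themselves.

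*Key words:* Bayesian learning, Langevin dynamics, event-triggered communication, timing side channel, absolute continuity

## 1 Introduction

Distributed Langevin algorithms let networked agents sample a global posterior without pooling their data [13]. In the DETULA [4], an agent broadcasts only when its sample has moved beyond a threshold since its last broadcast. An asynchronous variant appears in [3]. Event-triggering saves messages, but it makes the communication pattern depend on the data, and this pattern is visible to an eavesdropper who cannot decrypt anything.

The usual estimate of the leakage is discouraging. If two data sets give gradients that differ by a constant, the KL divergence between the laws of the iterates is proportional to the sum of the step sizes $\sum_k\alpha_k$. This sum must diverge for the sampler to converge. We show that the relevant series for the triggering times is instead $\sum_k\alpha_k e^m(k)$, where $e^m(k)$ is the threshold. Its convergence is exactly Condition 2 of [4], which was introduced there to prove consensus.

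*Related literature:* Mason et al. [10] analyze timing attacks on a finite Markov source whose receiver schedules the updates, and leave sender-triggered updates for future work. Mao et al. [9] combine event-triggering with privacy noise in distributed optimization. Finite privacy budgets over infinite horizons have been obtained by designing the gains and noise of an optimization method for that purpose [16]. In a Langevin sampler, however, the target fixes the ratio of noise variance to gradient step. Time-uniform privacy bounds for Langevin-type iterations [1,5,15] concern a single released iterate. The sparse vector technique [6, Sec. 3.6] releases a stream of threshold crossings, but its bound grows with the number of crossings. To our knowledge, no finite bound was known for the infinite stream of triggering times of a sampler.

Our proofs borrow three ideas. Slowly varying rotations come from Mermin–Wagner arguments in statistical mechanics [11,12]. Absolute continuity is checked by the Kabanov–Liptser–Shiryaev criterion [14]. The converse uses a discrete form of the fact that exit times depend on a gradient drift through a Schrödinger potential, as exploited in [2].

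*Contribution:* Theorem 1 proves finite total leakage for the unmodified algorithm, with no convexity, gradient clipping or extra noise. Theorem 2 gives a consistent timing attack on every connected graph for a range of slowly decaying thresholds, and Corollary 1 gives the resulting dichotomy. Theorem 3 shows that Theorem 1 fails in dimension one.

*Notation:* $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_q$ the $L^q$ norm. A quantity is *negligible* if it is $O(k^{-q})$ for every $q$. Positive constants $c,C$ may depend on the graph, the dimension, the schedule parameters, $\epsilon$, and the constants $L,\mu,C_0$ below. They do not depend on the starting index $k_0$, nor otherwise on the data.

## 2 Problem formulation

Consider $n\ge1$ agents on a graph with Laplacian $\mathcal L$. A data set $X$ gives agent $i$ an energy $E_i:\mathbb R^d\to\mathbb R$. The posterior is proportional to $e^{-E}$, where $E=\sum_iE_i$. For $k\ge k_0\ge1$, let

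$$\alpha_k=ak^{-\delta_2},\qquad \beta_k=bk^{-\delta_1},\qquad r_k^2=e^m(k)=\mu_ek^{-\delta_3},$$

with $a,b,\mu_e,\delta_3>0$, $\frac12<\delta_2<1$ and $0<\delta_1\le\delta_2$. The choice $k_0=1$ gives the schedules of [4]. If $n=1$, then $\beta_k$ plays no role and we set $\delta_1=\delta_2$.

Let $w_k\in\mathbb R^{d\times n}$ have the agents' samples $w_{k,i}$ as columns, and let $\hat w_k$ hold their last broadcasts. Put $h_k=2n\alpha_k$, $\gamma_k=\beta_k/h_k$ and $g(w)=-\frac12[\nabla E_1(w_1),\dots,\nabla E_n(w_n)]$. The DETULA [4, (11) and (15)] is

$$w_{k+1}=w_k-\beta_k\hat w_k\mathcal L+h_kg(w_k)+\sqrt{h_k}\,\xi_k,\tag{1}$$

where the $\xi_k$ are independent standard Gaussian matrices, together with

$$x_k=w_k-\hat w_{k-1},\qquad D_k=\operatorname{diag}\big(\mathbf 1\{|x_{k,i}|>r_k\}\big),\qquad \hat w_k=\hat w_{k-1}+x_kD_k.$$

Each column of $e_k=w_k-\hat w_k$ has norm at most $r_k$. We write $\mathcal F_k$ for the history through step $k$ and $P_X$ for the law of the process. Define

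$$\delta_*=\begin{cases}\min\{\delta_3,\delta_2-\delta_1\},&\delta_1<\delta_2,\\ \min\{\delta_3,\delta_2\},&\delta_1=\delta_2.\end{cases}$$

The initial state $w_{k_0}=\hat w_{k_0}$ is deterministic and independent of the data, with $|w_{k_0}|\le C_0$ and $|w_{k_0}\mathcal L|\le C_0k_0^{-\delta_*/2}$. For fixed $k_0$, these bounds are no restriction.

The eavesdropper knows the graph, the schedules and the initial state, and observes the *timing record* $(D_k)_{k>k_0}$. Our upper bound also covers the more informative *norm record* $(|x_{k,i}|)_{k>k_0,\,i\le n}$.

## 3 The data-free reference network

Set $\mathcal K=\mathcal L$ if $\delta_1<\delta_2$. If $\delta_1=\delta_2$, so that $\gamma_k$ is constant, set $\mathcal K=0$. Let $\Pi$ be the orthogonal projection onto the range of $\mathcal K$, and let

$$f(w,e)=g(w)-\tfrac{b}{2na}(w-e)(\mathcal L-\mathcal K).$$

With the triggering rule unchanged, consider

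$$w_{k+1}=w_k-\beta_k\hat w_k\mathcal K+h_k\chi_kf(w_k,e_k)+\sqrt{h_k}\,\xi_k.\tag{2}$$

Taking $\chi_k=1$ gives $P_X$. Taking $\chi_k=0$ gives a *reference law* $Q$ that does not depend on the data. In the proofs we also use the *clipped law* $P$, given by $\chi_k=\min\{1,k^\epsilon/|w_k|\}$ for a fixed $\epsilon\in(0,\delta_*/12)$.

Let $p_k=\hat w_k\mathcal K$. Under $Q$, the state $s_k=(e_k,p_k)$ is a Markov chain:

$$x_{k+1}=e_k-\beta_kp_k+\sqrt{h_k}\,\xi_k,\qquad e_{k+1}=x_{k+1}(I-D_{k+1}),\qquad p_{k+1}=p_k+x_{k+1}D_{k+1}\mathcal K.\tag{3}$$

These dynamics commute with left multiplication by orthogonal matrices.

We divide time into windows by setting $k_{j+1}=k_j+N_j$, where

$$N_j=\lceil k_j^{\delta_2-\delta_*+6\epsilon}\rceil=o(k_j),\qquad T_j=N_jh_{k_j}\asymp k_j^{-\delta_*+6\epsilon}.$$

Let $\tau_j$ be the part of the norm record with $k_j<k\le k_{j+1}$.

## 4 Main results

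### 4.1 Finite leakage over an infinite horizon

The following assumptions hold throughout, with constants $0<\mu<L$.

**Assumption 1** *The graph is undirected and connected.*

**Assumption 2** *Each $\nabla E_i$ is $L$-Lipschitz, and $|\nabla E_i(0)|\le L$.*

**Assumption 3** *For all $v\in\mathbb R^d$, $\langle v,\nabla E(v)\rangle\ge\mu|v|^2-L$.*

Assumption 3 takes the place of the log-Sobolev inequality in [4] and is more restrictive. It concerns only the global energy and covers energies that are strongly convex outside a ball. When $\delta_1=\delta_2$ and $n\geq2$, we also always require $b/a\ge b_*$. This stability constant is defined in Lemma 1 and depends only on the graph, $L$ and $\mu$.

**Condition 1** *Either (a) $\delta_1<2\delta_2-1$, or (b) $\delta_1=\delta_2$.*

**Condition 2** *$\delta_2+\delta_3>1$, that is, $\sum_k\alpha_ke^m(k)<\infty$.*

The requirement $\frac12+\delta_1<\delta_2$ of [4] implies Condition 1(a). Hence every schedule covered by the convergence theorem of [4] satisfies both conditions. Together they give $\kappa:=\delta_2+\delta_*-1>0$.

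**Theorem 1** *Let $d\ge2$ and let Conditions 1 and 2 hold. For any two data sets, the laws of the infinite norm record are mutually absolutely continuous. For every $\kappa'<\kappa$, their total variation distance is at most $C_{\kappa'}k_0^{-\kappa'/2}$. Both conclusions therefore hold for the timing record.*

Thus no quantity that depends on the data can be estimated consistently from the times, however long the eavesdropper listens. The second conclusion is $(0,\delta)$-differential privacy with $\delta\to0$ as $k_0\to\infty$, even for data sets that differ in every record.

The heuristic is as follows. During Langevin time $r_k^2$, the gradient changes the likelihood by a term of order $r_k$ that is linear in the noise. An observer who does not know the orientation of the configuration cannot use this term. The next term has order $r_k^2$, giving divergence $r_k^4$ per interval, or $\alpha_kr_k^2$ per step.

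The difficulty is to show that the orientation is forgotten. If $\delta_3<\delta_2-\delta_1$, the consensus term can move an agent across its threshold much faster than the noise does, so successive broadcasts can be strongly aligned. The next result handles all regimes at once. Let $\mathsf G$ be the group of diagonal $d\times d$ sign matrices with determinant one. For $d\ge2$, its elements sum to zero.

**Proposition 1** *Let $d\ge2$. There is $c_0>0$ such that the following holds for all large $k_j$ and all states with $|s|\le k_j^{-\delta_*/2+2\epsilon}$. The $Q$-law of $(\tau_j,s_{k_{j+1}})$ given $s_{k_j}=s$ dominates a measure of mass $c_0$ that is invariant under $(\tau,s')\mapsto(\tau,Os')$ for all $O\in\mathsf G$.*

### 4.2 Necessity of the condition on the threshold

**Theorem 2** *Let $d\ge1$ and $3(\delta_2-\delta_1)<\delta_3\le1-\delta_2$. There is a function of the timing record, not depending on the data, that equals $\operatorname{tr}\nabla^2E$ almost surely whenever all the $E_i$ are quadratic.*

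Gaussian models with different traces therefore have mutually singular timing laws. When $\delta_1=\delta_2$, Theorems 1 and 2 cover every $\delta_3>0$, which gives the following dichotomy.

**Corollary 1** *Let $d\ge2$. For a single agent, and for every network under Condition 1(b), the timing laws of all data sets are mutually absolutely continuous if and only if $\sum_k\alpha_ke^m(k)<\infty$.*

### 4.3 Scalar parameters

In dimension one, no continuous rotation reverses the orientation, and the eavesdropper may be able to track it.

**Theorem 3** *Let $d=1$, $n=2$ and $w_{k_0}=(r_{k_0}/2,0)$. Suppose that $\delta_3<\delta_2-\delta_1$ and $2\delta_1+\delta_2-\delta_3>2$. There are $c_1>0$ and data-independent functions $\check w_k$ of the timing record such that, as $k_0\to\infty$,*

$$P_X\Big(\max_{i}\ \max_{k_0\le k\le(1+c_1)k_0}|\check w_{k,i}-w_{k,i}|\le2r_{k_0}\Big)\to1.$$

*If two global energies differ by a nonzero linear function, the total variation distance between their timing laws tends to one.*

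The reconstructed interval has Langevin duration of order $k_0^{1-\delta_2}$, which tends to infinity.

## 5 Examples

### 5.1 Linear regression

Take covariates $u_\ell\in\mathbb R^d$ with $d\ge2$, unit noise and a standard Gaussian prior. Then $\operatorname{tr}\nabla^2E=d+\sum_\ell|u_\ell|^2$. Suppose that an eavesdropper knows all records but one, and wants to decide whether a given nonzero record is present. Under Condition 1(b), the times allow an almost surely correct decision exactly when $\delta_2+\delta_3\le1$.

### 5.2 Gaussian location model

Two agents estimate a Gaussian mean with $(\delta_1,\delta_2,\delta_3)=(0.75,0.95,0.1)$. One starts at the origin and the other at distance $r_{k_0}/2$. These exponents satisfy Conditions 1 and 2 and the hypotheses of Theorem 3. Consider two data sets of equal size with different means. As $k_0\to\infty$, the distance between their timing laws tends to one if $d=1$ and to zero if $d\ge2$.

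## 6 Conclusion

In dimension at least two, the known convergence conditions on the DETULA schedules keep its total timing leakage finite for dissipative energies. Neither the condition on the threshold nor the restriction on the dimension can be dropped from Theorem 1.

We have not shown that Condition 2 is necessary under Condition 1(a). The schedules in Theorem 3 have $\delta_1>\frac12$, so the scalar case under the narrower conditions of [4] also remains open. The constants in Theorem 1 are not optimized and may grow rapidly with $n$ and $d$.

## 7 Appendix

The proofs use Lemmas 1–4, which are stated and proved in Section 8.

### 7.1 Proof of Proposition 1

Write $k=k_j$, $N=N_j$ and $T=T_j$, and index the window by $l=0,\dots,N$. By (3), the path $x=(x_1,\dots,x_N)$ determines the states and the noise. Its Lebesgue density is $\phi(x)\propto\exp(-\frac12\sum_l|\xi_l(x)|^2)$.

*Step 1: rotating a path.* Let $R:[0,1]\to SO(d)$ be smooth with $R(0)=I$. Put $R_l=R(l/N)$ and $(Rx)_l=R_lx_l$. This map preserves Lebesgue measure and the norm record. By (3) and summation by parts, the states of $Rx$ are

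$$(R_le_l,\ R_lp_l-\zeta_l),\qquad \zeta_l=\sum_{m<l}(R_{m+1}-R_m)p_m.\tag{4}$$

Its noise is $R_{l+1}\xi_l+u_l$, where

$$u_l=h_l^{-1/2}\big[(R_{l+1}-R_l)e_l-\beta_l\zeta_{l+1}\big]$$

is $\mathcal F_l$-measurable.

To control $\zeta_l$, sum (2) to obtain

$$y_l:=T^{-1/2}\sum_{m<l}\beta_mp_m=T^{-1/2}\Big(\sum_{m<l}\sqrt{h_m}\,\xi_m-(w_l-w_0)\Big)\Pi.$$

By Lemma 2, $T^{-1/2}\max_l|w_l\Pi|\le Ck^{-\epsilon}$ except with negligible probability, uniformly over the permitted $s$. Thus $y$ is asymptotically a standard Brownian motion in $\mathcal V=\{v\in\mathbb R^{d\times n}:v\Pi=v\}$.

Fix $\eta\in(0,1)$ and a smooth path $\psi$ in $\mathcal V$ with $\psi(0)=0$. Since Wiener measure has full support, the event

$$\mathcal A=\{\max_l|y_l-\psi(l/N)|\le\eta\}$$

has probability at least $c(\psi,\eta)>0$ for large $k$. Next,

$$\frac{N\beta_0}{\sqrt T}\zeta_l=\sum_{m<l}A_m(y_{m+1}-y_m),\qquad A_m=N(R_{m+1}-R_m)\frac{\beta_0}{\beta_m}.\tag{5}$$

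The supremum and total variation of $(A_m)$ are bounded in terms of the $C^2$ norm of $R$. Summing by parts gives $\beta_0|\zeta_l|\le C\sqrt T/N$ on $\mathcal A$. Since $|e_l|\le C\sqrt T$, it follows that $|u_l|\le C/\sqrt N$ on $\mathcal A$.

We have

$$\log\frac{\phi(Rx)}{\phi(x)}=-\sum_l\langle u_l,R_{l+1}\xi_l\rangle-\frac12\sum_l|u_l|^2.$$

Replacing $u_l$ by $u_l\mathbf 1\{|u_l|\le C/\sqrt N\}$ changes nothing on $\mathcal A$ and makes the first sum a martingale of bounded variance. Hence, for large $t$,

$$Q\big(\mathcal A\cap\{\phi(Rx)<e^{-t}\phi(x)\}\big)\le C/t^2.\tag{6}$$

*Step 2: correcting the endpoint.* The space $\mathcal V$ has an orthonormal basis of rank-one matrices. Since $d\ge2$, we can write its elements as $J_\iota v_\iota$, with $J_\iota$ antisymmetric and $v_\iota\in\mathcal V$. We use this basis to identify $\mathcal V$ with Euclidean space. Choose smooth functions $\varphi_\iota$ with disjoint supports in $(\frac12,1)$ and $\int\dot\varphi_\iota^2=1$. Set

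$$\psi=\sum_\iota\varphi_\iota v_\iota,\qquad S^\theta=\exp\Big(\sum_\iota\theta_\iota\varphi_\iota J_\iota\Big),\qquad|\theta|\le1.$$

For each $O\in\mathsf G$, fix a smooth path $O(\cdot)$ in $SO(d)$ that starts at $I$ and equals $O$ on $[\frac12,1]$. Let $R^{O,\theta}=O(\cdot)S^\theta$. By (4), the final state of $R^{O,\theta}x$ is

$$O\Big(e_N,\ p_N-\frac{\sqrt T}{N\beta_0}\Phi_{x,O}(\theta)\Big),\qquad\Phi_{x,O}(\theta)=\frac{N\beta_0}{\sqrt T}O^{-1}\zeta_N\in\mathcal V.\tag{7}$$

For $x\in\mathcal A$, replacing $y_m$ by $\psi(m/N)$ in (5) changes $\Phi_{x,O}$ and its $\theta$-derivative by at most $C\eta$, again by summation by parts. The resulting Riemann sums converge in $C^1$ to

$$\Phi_*(\theta)=\int_0^1\dot S^\theta(u)\dot\psi(u)\,du.$$

By construction, $\Phi_*(0)=0$ and $\partial_\theta\Phi_*(0)=I$.

Let $\mathbb B_\rho$ denote the closed ball of radius $\rho$ in $\mathcal V$. Choose first $\rho$ and then $\eta$ small. For large $k$, all $x\in\mathcal A$ and all $O$, we then have

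$$\sup_{\mathbb B_\rho}\|\partial_\theta\Phi_{x,O}-I\|\le\tfrac12,\qquad|\Phi_{x,O}(0)|\le\rho/4.$$

So $\Phi_{x,O}$ is injective on $\mathbb B_\rho$, its image contains $\mathbb B_{\rho/4}$, and its Jacobian is bounded above and below. Write $\theta_O(x,z)$ for its inverse. If $\mathcal V=\{0\}$, no correction is needed, and integrals over $\mathcal V$ below are evaluations at zero.

*Step 3: the invariant part.* Let $\mathcal A'$ consist of the pairs $(x,z)\in\mathcal A\times\mathbb B_{\rho/4}$ such that

$$\phi(R^{O,\theta_O(x,z)}x)\ge e^{-t}\phi(x)\quad\text{for every }O\in\mathsf G.$$

The bound (6) is uniform in $(O,\theta)$. By Fubini's theorem and the Jacobian bound, the excluded pairs have $\phi(x)\,dx\,dz$-measure at most $C/t^2$. Fix $t$ large enough that $\mathcal A'$ has measure at least $c$.

Let $\Psi\ge0$ be measurable. For each fixed $(O,\theta)$, substitute $x\mapsto R^{O,\theta}x$ in $\mathbb E_Q\Psi(\tau,s_N)$. Then average over $\theta\in\mathbb B_\rho$, restrict to $x\in\mathcal A$, and change variables from $\theta$ to $z$. By (7), for every $O$,

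$$\mathbb E_Q\Psi(\tau,s_N)\ge c\int_{\mathcal A'}\Psi\Big(\tau(x),\,O\big(e_N(x),\,p_N(x)-\tfrac{\sqrt T}{N\beta_0}z\big)\Big)\phi(x)\,dx\,dz.$$

The set $\mathcal A'$ does not depend on $O$, so averaging over $\mathsf G$ gives the required measure. ■

### 7.2 Proof of Theorem 1

Take $0<\kappa'<\kappa$ and $\epsilon<(\kappa-\kappa')/12$.

*Step 1: clipping.* By Lemma 1, the event $\{|w_k|>k^\epsilon\}$ has negligible probability under both $P_X$ and $P$. Under either law, the two transition kernels therefore agree almost surely at all but finitely many steps. Lemma 4(i) shows that $P_X$ and $P$ are equivalent. Coupling them through the same noise shows that their total variation distance is at most $C/k_0$. It now suffices to compare the norm record under $P$ and $Q$.

*Step 2: a stronger observer.* Let $O_0,O_1,\dots$ be independent and uniform on $\mathsf G$, independent of the process, and include $O_j$ in $\mathcal F_k$ for $k\ge k_j$. Put

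$$\check s_j=O_j^{-1}s_{k_j},\qquad o_j=(\tau_j,\check s_{j+1}),\qquad\mathcal G_j=\sigma(\check s_0,o_0,\dots,o_{j-1}).$$

The norm record is $\mathcal G_\infty$-measurable. With $\xi$ denoting the noise of $Q$, let

$$B_j=\sum_{k_j\le t<k_{j+1}}\sqrt{h_t}\,\xi_t,\qquad \check B_j=O_j^{-1}B_j,\qquad\Delta_j=O_j^{-1}O_{j+1}.$$

Equivariance of (3) gives the following property.

(M) *Under $Q$, the law of $(o_j,\Delta_j,\check B_j)$ given $\mathcal F_{k_j}$ depends only on $\check s_j$.*

Consequently, the pairs $(\Delta_j,\check B_j)$ are conditionally independent given the observations. Writing $\bar\Delta_j=\mathbb E_Q[\Delta_j\mid\check s_j,o_j]$, we get for $j'\le j$

$$\mathbb E_Q[B_j\mid\mathcal F_{k_{j'}}\vee\mathcal G_{j+1}]=O_{j'}\bar\Delta_{j'}\cdots\bar\Delta_{j-1}\,\mathbb E_Q[\check B_j\mid\check s_j,o_j].\tag{8}$$

Suppose that $\check s_j$ satisfies the hypothesis of Proposition 1. Then $(\tau_j,O_j^{-1}s_{k_{j+1}})$ can be drawn from a $\mathsf G$-invariant law with probability $c_0$. In that case $\Delta_j$ is uniform and independent of $o_j$, so its conditional mean is zero. Hence

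$$\mathbb E_Q\big[\|\bar\Delta_j\|\,\big|\,\check s_j\big]\le1-c_0.\tag{9}$$

*Step 3: likelihood ratios.* Put $f_t=\chi_tf(w_t,e_t)$. As a function of $(w_t,e_t)$, it is bounded by $Ct^\epsilon$ and is $C$-Lipschitz. It is also $C$-Lipschitz in the clipping radius $t^\epsilon$. The likelihood ratio of window $j$ is

$$\Lambda_j=\exp\Big(M_j-\tfrac12\sum_th_t|f_t|^2\Big),\qquad M_j=\sum_t\sqrt{h_t}\langle f_t,\xi_t\rangle,$$

with sums over $k_j\le t<k_{j+1}$. Let $Z_j$ and $\mathcal H_j$ be as in Lemma 4.

For $j'\le j$, let $Q'$ follow $P$ up to step $k_{j'}$ and the reference dynamics afterwards. By (M), the later observations have the same conditional law given $\mathcal G_{j'}$ under $Q'$ and $Q$. Put $\Lambda=\Lambda_{j'}\cdots\Lambda_{j-1}$. Then

$$W:=\frac{Z_j}{Z_{j'}}=\mathbb E_{Q'}[\Lambda\mid\mathcal G_j],\qquad\Xi:=\frac{Z_{j+1}-Z_j}{Z_{j'}}=\mathbb E_{Q'}[\Lambda(\Lambda_j-1)\mid\mathcal G_{j+1}].\tag{10}$$

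The second identity uses $\mathbb E_{Q'}[\Lambda\mid\mathcal G_{j+1}]=\mathbb E_{Q'}[\Lambda\mid\mathcal G_j]$, which also follows from (M). Taking $j'=j$ and applying Lemma 3 gives the first-order bound

$$\mathcal H_j\le Ck_j^{2\epsilon}T_j.\tag{11}$$

*Step 4: cancellation of the first-order term.* Write $k=k_j$, $T=T_j$ and $m=\lceil\log^2k\rceil$. Suppose that $k$ is large and $j\ge m$, and take $j'=j-m$. Then $k-k_{j'}\le mN_j=o(k)$ and $mk^{2\epsilon}T=o(1)$. By Lemma 2, the event

$$\mathcal E=\{|\check s_{j'}|\le k^{-\delta_*/2+\epsilon}\}\in\mathcal G_{j'}$$

fails with negligible probability under $P$ and $Q$.

We estimate conditionally on $\mathcal F_{k_{j'}}$, on $\mathcal E$, under the reference dynamics. The process $w_t(I-\Pi)$ is a Gaussian random walk, and Lemma 2 controls $w_t\Pi$. Over these windows, the clipping radius changes by at most $Ck^{\epsilon}mN_j/k\le C\sqrt{mT}$. Thus, with $f_*=f_{k_{j'}}$, we have $\|f_t-f_*\|_2\le C\sqrt{mT}$ throughout window $j$. Now decompose

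$$\Lambda(\Lambda_j-1)-\langle f_*,B_j\rangle=(\Lambda-1)(\Lambda_j-1)+(\Lambda_j-1-M_j)+\sum_t\sqrt{h_t}\langle f_t-f_*,\xi_t\rangle.$$

By Lemma 3 and orthogonality of martingale increments, each term on the right has $L^2$ norm at most $C\sqrt m\,k^{2\epsilon}T$.

By Lemma 2, all of $\check s_{j'},\dots,\check s_{j-1}$ satisfy the hypothesis of Proposition 1 except with negligible probability. Iterating (9) shows that the squared $L^2$ norm of (8) is at most $ndT(1-c_0)^m$ plus a negligible term. The contribution of $\langle f_*,B_j\rangle$ to $\Xi$ is therefore negligible. By (10), Jensen's inequality and Lemma 3, on $\mathcal E$,

$$\mathbb E_Q[\Xi^2+(W-1)^4\mid\mathcal G_{j'}]\le Cm^2k^{4\epsilon}T^2.$$

If $|W-1|\le\frac12$, then $(1+W)\mathcal H_j\le6\,\mathbb E_Q[\Xi^2\mid\mathcal G_j]$. Otherwise, $\mathcal H_j\le2$ gives $(1+W)\mathcal H_j\le C(W-1)^4$. Since $\mathbb E_P[\mathcal H_j\mid\mathcal G_{j'}]=\mathbb E_Q[W\mathcal H_j\mid\mathcal G_{j'}]$, we conclude that

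$$\mathbb E_P\mathcal H_j+\mathbb E_Q\mathcal H_j\le Ck_j^{5\epsilon}T_j^2.\tag{12}$$

*Step 5: summation.* At most $C\log^2(2k_0)$ windows were excluded in Step 4, and we use (11) for these. Together with (12), this gives

$$\sum_j(\mathbb E_P\mathcal H_j+\mathbb E_Q\mathcal H_j)\le Ck_0^{-\delta_*+9\epsilon}+C\sum_{k\ge k_0}h_kk^{-\delta_*+11\epsilon}\le Ck_0^{-\kappa'}.$$

By Lemma 4, $P$ and $Q$ are equivalent on $\mathcal G_\infty$ and within total variation distance $Ck_0^{-\kappa'/2}$. Since $Q$ is the same for all data sets, the theorem follows. ■

### 7.3 Proof of Theorem 2

Let $H_i=\nabla^2E_i$ and $H=\sum_iH_i$. We work on $[K,2K]$ with $K=2^m$ large, and write $h,r,\gamma$ for the parameters at step $K$. The hypotheses give

$$\gamma\ge c,\qquad\gamma^{3/2}r+h/r^2\le CK^{-c},\qquad Khr^2\ge c.\tag{13}$$

Write $Y\prec y$, or $Y=O_\prec(y)$, if $\|Y\|_q\le C_{q,\varepsilon}K^\varepsilon y$ for all $q$ and all $\varepsilon>0$. Such bounds survive maxima over polynomially many indices, so they also hold at random times. Call $Y$ *small* if $\mathbb E|Y|\le CK^{-c}$.

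Let $F_k=g(w_k)-\gamma_k\hat w_k\mathcal L$ be the drift in (1). Lemmas 1 and 2 give $w_k\prec1$, $w_k\mathcal L\prec\gamma^{-1/2}$ and $F_k\prec\gamma^{1/2}$. Hence, for $|k-l|\le Cmr^2/h$,

$$w_k-w_l\prec r,\qquad F_k-F_l\prec\gamma r,\qquad|F_{k,i}|^2-|F_{l,i}|^2\prec\gamma^{3/2}r.\tag{14}$$

*Step 1: energy balance.* Let $U_k(w)=\frac12\sum_iE_i(w_i)+\frac12\gamma_k\langle w\mathcal L,w\rangle$, so that $\nabla U_k(w_k)=-F_k+\gamma_ke_k\mathcal L$. Since $U_k$ is quadratic,

$$\frac{U_k(w_{k+1})-U_k(w_k)}{h_k}=-|F_k|^2+h_k^{-1/2}\langle\nabla U_k(w_k),\xi_k\rangle+\tfrac12\langle\xi_k,\nabla^2U_k\,\xi_k\rangle+O_\prec(\gamma^{3/2}r).$$

Average over $K\le k<2K$. We have $U_k(w_k)\prec1$ and $(U_{k+1}-U_k)(w_{k+1})\prec1/K$. By summation by parts, the average of the left side is $O_\prec(1/(Kh))$. The centered noise terms have averages with $L^2$ norms at most $C_\varepsilon K^\varepsilon\sqrt{\gamma/(Kh)}$ and $C\gamma/\sqrt K$. All these quantities are small by (13). Finally, $\operatorname{tr}\nabla^2U_k=\frac12\operatorname{tr}H+\gamma_kd\operatorname{tr}\mathcal L$. Therefore

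$$\frac1K\sum_{k=K}^{2K-1}\Big(|F_k|^2-\tfrac12\gamma_kd\operatorname{tr}\mathcal L\Big)=\tfrac14\operatorname{tr}H+\text{small}.\tag{15}$$

*Step 2: the probability of silence.* Let $N=\lceil4r^2/h\rceil$ and $t\in[K,2K-N]$. Then $T=\sum_{k=t}^{t+N-1}h_k$ lies in $[2r^2,Cr^2]$. Let $B$ be a random walk in $\mathbb R^d$ with $B_t=0$ and independent increments $\Delta B_k\sim\mathcal N(0,h_kI)$. Define

$$S=\{|B_k|\le r_k\text{ for }t<k\le t+N\},\qquad\pi_t=\Pr(S),\qquad\sigma_t=\mathbb E\big[\mathbf 1_S(T-|B_{t+N}|^2/d)\big].$$

The numbers $\pi_t$ and $\sigma_t$ do not depend on the data. Brownian scaling gives $\pi_t\ge c$, so $\sigma_t\ge cr^2$.

Let $I_{t,i}$ indicate that agent $i$ is silent on $(t,t+N]$. We claim that, on the event that $i$ broadcasts at $t$,

$$\mathbb E\Big[\frac2{\sigma_t}(I_{t,i}-\pi_t)\,\Big|\,\mathcal F_t\Big]=\tfrac12\operatorname{tr}H_i-|F_{t,i}|^2+O_\prec(\gamma^{3/2}r+N^{-1/2}).\tag{16}$$

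To prove this, run the other agents as if $i$ never broadcast again. This is the true evolution until its next broadcast. Condition on $\mathcal F_t$ and on the other agents' noise. While agent $i$ is silent, $e_{k,i}$ has drift $\bar F_k-\frac12H_ie_{k,i}$, where

$$\bar F_k=-\tfrac12\nabla E_i(w_{t,i})-\gamma_k(\hat w_k\mathcal L)_i$$

is now deterministic and $\bar F_t=F_{t,i}$.

In the modified network, the other agents' drifts change by at most $C\gamma(r+\text{their largest displacement})+O_\prec(\gamma^{1/2}r^2)$. Since $\gamma T\to0$, their displacements are $O_\prec(r)$. Consequently,

$$A:=1+\max_k|\bar F_k|\prec\gamma^{1/2},\qquad A':=r+\max_k|\bar F_k-\bar F_t|\prec\gamma r.$$

Put $v_k=(\bar F_k-\frac12H_iB_k)\mathbf 1\{|B_l|\le r_l\text{ for }t\le l\le k\}+\bar F_k\mathbf 1\{|B_l|>r_l\text{ for some }t\le l\le k\}$. Then $|v_k|\le CA$ and $|v_k-\bar F_t|\le CA'$. Let $M=\sum_k\langle v_k,\Delta B_k\rangle$ and $V=\sum_kh_k|v_k|^2$. The conditional probability of silence is $\mathbb E[\mathbf 1_Se^{M-V/2}]$. By Lemma 3, it equals

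$$\pi_t+\mathbb E[\mathbf 1_SM]+\tfrac12\mathbb E[\mathbf 1_S(M^2-V)]+O(A^3r^3).$$

This estimate is trivial when $Ar\ge c$.

The event $S$ is orthogonally invariant. Hence the terms $\langle\bar F_k,\Delta B_k\rangle$ contribute zero to $\mathbb E[\mathbf 1_SM]$, and $H_i$ can be replaced there by $(\operatorname{tr}H_i/d)I$. This gives

$$\mathbb E[\mathbf 1_SM]=-\frac{\operatorname{tr}H_i}{4d}\,\mathbb E\Big[\mathbf 1_S\Big(|B_{t+N}|^2-\sum_k|\Delta B_k|^2\Big)\Big]=\frac{\sigma_t}4\operatorname{tr}H_i+O(r^2N^{-1/2}).$$

Replacing $v_k$ by $\bar F_t$ in the quadratic term gives

$$\tfrac12\mathbb E[\mathbf 1_S(M^2-V)]=-\tfrac12\sigma_t|\bar F_t|^2+O(r^2AA').$$

Averaging over the other agents' noise proves (16).

*Step 3: the estimator.* Divide $[K,2K]$ into blocks of $(30m+1)N$ steps, and discard the incomplete block. In each block, let $t$ be the first broadcast of agent $i$ within the first $30mN$ steps. Set $Y_i=2(I_{t,i}-\pi_t)/\sigma_t$, or $Y_i=0$ if there is no such broadcast.

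The latter event has probability $O(1/K)$. Indeed, except with negligible probability, the drift contributes at most $r$ over any $N$ steps. Silence then forces $30m$ independent noise increments to have norm at most $3r$. Each has coordinate variance at least $2r^2$, so it does so with probability below $0.97$.

Let $\hat I_m$ be the average over the blocks of $\sum_iY_i+\frac12\gamma_kd\operatorname{tr}\mathcal L$, where $k$ is the start of the block. Subtract from each block its conditional mean given $\mathcal F_k$. By (14)–(16),

$$\hat I_m=\tfrac14\operatorname{tr}H+\text{small}+\eta_m,$$

where $(\eta_m)$ is a martingale difference sequence. There are at least $cKh/(mr^2)$ blocks and $|Y_i|\le Cr^{-2}$. So (13) gives $\mathbb E\eta_m^2\le Cm/(Khr^2)\le Cm$.

It follows that $\sum_m\eta_m/(m\log m)$ converges almost surely. The small terms are almost surely summable. By Kronecker's lemma,

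$$\frac4{\log J}\sum_{m_0\le m\le J}\frac{\hat I_m}m\longrightarrow\operatorname{tr}H\quad\text{almost surely as }J\to\infty,$$

where $m_0$ is any index from which the $\hat I_m$ are defined. ■

### 7.4 Proof of Theorem 3

Put $K=k_0$, and write $r,h,\beta$ for the parameters at step $K$. Let $z_k=\hat w_{k,1}-\hat w_{k,2}$ and $N=\lceil8/\beta\rceil$. Take $\epsilon$ sufficiently small. By Lemma 1, the true and clipped processes can be coupled to agree with probability tending to one. By Lemma 2 and Gaussian tail bounds, the following then hold on $[K,2K]$ with probability tending to one:

- $|z_k|\le C_1r$ for all $k$.
- Over any $l\le N$ consecutive steps, the gradient and noise terms of either agent sum to at most $K^{2\epsilon}\sqrt{lh}$ in absolute value.

The second bound is $o(r)$ because $\delta_3<\delta_2-\delta_1$. We work on this event and count step $K$ as a broadcast of both agents.

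*Step 1: the signs suffice.* Apart from the gradient and noise terms, both *signed errors* $e_{k,1}$ and $-e_{k,2}$ move by $-\beta_kz_k$ at each step. At a broadcast, the agent's signed error is added to $z$ and reset to zero. At time $t$, the amount added is $\varsigma r_t+O(\beta r+K^{2\epsilon}\sqrt h)$ for a sign $\varsigma=\pm1$.

Broadcasts by one agent are at least $c/\beta$ steps apart. The overshoots therefore sum to at most $C\beta K(\beta r+K^{2\epsilon}\sqrt h)$. This is $o(r)$, since $2\delta_1+\delta_2-\delta_3>2$. Define

$$\check w_{k,1}=r/2+\sum_{\text{agent }1}\varsigma r_t,\qquad\check w_{k,2}=-\sum_{\text{agent }2}\varsigma r_t,$$

with sums over broadcasts in $(K,k]$. Then $\check w_k=\hat w_k+o(r)$ uniformly. It remains to recover the signs from the times.

*Step 2: the disagreement stays away from zero.* Let $\nu_k\in\frac12+\mathbb Z$ be $\frac12$ plus the sum of all signs up to step $k$. Summation by parts gives

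$$\check z_k:=\check w_{k,1}-\check w_{k,2}=\nu_kr_k+\sum_{l=K}^{k-1}\nu_l(r_l-r_{l+1}).$$

Take $c_1=1/(20(C_1+1))$ and restrict to $k\le(1+c_1)K$, so that $r-r_k\le c_1r$. Since $|\check z_k|\le(C_1+1)r$, the identity gives $\max_k|\nu_k|\le2(C_1+1)$. Using it again with $|\nu_k|\ge\frac12$ gives $|\check z_k|\ge r/4$.

*Step 3: decoding.* Suppose that all signs before step $k$ are known and that agent $i$ broadcasts at $k$. The path $Y_l=-\sum_{K\le u<l}\beta_u\check z_u$ is then known for $l\le k$. Let $t$ be the previous broadcast of $i$, and let $I=[\max\{t,k-N\},k]$.

On $I$, the signed error of $i$, taken before its reset at $k$, equals $Y_l$ plus a constant, up to $o(r)$. Its absolute value exceeds $r_k$ at $k$ and is at most $r_k+o(r)$ earlier. Hence $Y_k$ is within $o(r)$ of $\max_IY$ if $\varsigma=1$, and within $o(r)$ of $\min_IY$ if $\varsigma=-1$.

These extremes are at least $r/2$ apart. This is clear if $I$ contains two broadcasts by the same agent. Otherwise, $I$ has $N$ steps and $\check z$ is constant on at least $N/2$ consecutive ones. Over these steps, $Y$ moves by at least $(N/2)(\beta/2)(r/4)\ge r/2$. Choosing the extreme nearer to $Y_k$ therefore recovers $\varsigma$. Induction proves the first assertion.

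For the second assertion, sum (1) over both agents and over $K\le k\le(1+c_1)K$, and divide by $\sum_kh_k\asymp K^{1-\delta_2}$. The consensus terms cancel, and the boundary and noise terms tend to zero in probability. By Assumption 2 and the reconstruction,

$$\frac{\sum_kh_k\nabla E(\check w_{k,1})}{\sum_kh_k}\to0$$

in probability. If the true global energy is $E(v)+\theta v$, the same statistic tends to $-\theta$. It therefore separates the two timing laws. ■

## 8 Appendix

This section collects the auxiliary lemmas.

**Lemma 1** *Under $P_X$ and $P$, $\mathbb E|w_k|^{2q}\le C_qk$ for every integer $q\ge1$. Hence $\Pr(|w_k|>k^\epsilon)$ is negligible, and $\|w_k\|_q\le C_{q,\varepsilon}k^\varepsilon$ for every $\varepsilon>0$.*

*Proof.* Let $\tilde y$ be $y$ with its column mean subtracted from each column. Assumptions 2 and 3 and Young's inequality give

$$\langle y,g(y)\rangle\le-c|y|^2+C_2|\tilde y|^2+C,$$

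where $C_2$ depends only on $n,L,\mu$. For $n\ge2$, let $\lambda_2$ be the spectral gap of $\mathcal L$ and set $b_*=4nC_2/\lambda_2$. If $\delta_1=\delta_2$ and $b/a\ge b_*$, the consensus part of $f$ absorbs $C_2|\tilde y|^2$. So in all cases, for bounded $e$,

$$\langle y,f(y,e)\rangle\le-c|y|^2+C|y\Pi|^2+C.$$

Define $z_{k_0}=0$ and $z_{k+1}=z_k(I-\beta_k\mathcal K)+\beta_ke_k\mathcal K$. This sequence is bounded by a deterministic constant. Let $y_k=w_k-z_k$. Then $y_{k+1}=y_k'+\sqrt{h_k}\,\xi_k$, where

$$y_k'=y_k(I-\beta_k\mathcal K)+h_k\chi_kf(y_k+z_k,e_k).$$

For large $k$, expanding the square gives

$$|y_k'|^2\le|y_k|^2-c\beta_k|y_k\Pi|^2+h_k\chi_k\big(-c|y_k|^2+C|y_k\Pi|^2+C\big).$$

Either $\Pi=0$ or $h_k/\beta_k\to0$. Also $\chi_k\ge c/(1+|y_k|)$. Thus $V=1+|y_k|^2$ and $V'=1+|y_k'|^2$ satisfy $V'\le V+h_k(C-c\sqrt V)$. It follows that

$$\mathbb E\big[(1+|y_{k+1}|^2)^q\mid\mathcal F_k\big]\le(V')^{q-1}(V'+C_qh_k)\le V^q+C_q'h_k,$$

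where the last step treats large and bounded $V$ separately. Summing over $k$ proves the claim, since the boundedly many earlier steps only change the constant. ■

**Lemma 2** *Under $P$ and $Q$, for $k\ge k'\ge k_0$,*

$$|s_k|+|w_k\Pi|\le C\Big(\frac{k'}k|s_{k'}|+k^{-\delta_*/2}+|\Gamma_{k',k}|\Big),$$

*where $\Gamma_{k',k}$ is centered Gaussian, independent of $\mathcal F_{k'}$, and $\mathbb E|\Gamma_{k',k}|^2\le Ck^{-\delta_*}$. Under $P_X$, $\|w_k\Pi\|_q\le C_qk^{-\delta_*/2}$.*

*Proof.* The case $\mathcal K=0$ is immediate. Otherwise, $|s_k|$ is comparable to $|e_k|+|w_k\Pi|$, and

$$w_{k+1}\Pi=w_k\Pi(I-\beta_k\mathcal K)+\beta_ke_k\mathcal K+\big(h_k\chi_kf(w_k,e_k)+\sqrt{h_k}\,\xi_k\big)\Pi.$$

Since $k\beta_k\to\infty$, the norm $\omega_{l,k}$ of $\Pi\prod_{u=l}^{k-1}(I-\beta_u\mathcal K)$ is at most $C(l/k)\exp(-c\sum_{u=l}^{k-1}\beta_u)$. Therefore

$$\sum_{l<k}\omega_{l+1,k}\,\beta_l\,l^{-v}\le Ck^{-v}\qquad(0\le v\le1).$$

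Solve the recursion and apply this bound, using $|e_l|\le Cl^{-\delta_*/2}$, $h_l\le C\beta_ll^{-\delta_*}$ and $|\chi_lf|\le Cl^\epsilon$. The propagated noise is $\Gamma_{k',k}$, and the same bound controls its variance. Under $P_X$, the estimate on $f$ holds in $L^q$ by Lemma 1. ■

**Lemma 3** *Let $M=\sum_l\langle u_l,\xi_l\rangle$, with $u_l$ determined by the past and $V=\sum_l|u_l|^2\le v^2\le1$. Let $\Lambda=e^{M-V/2}$. The $L^q$ norms of*

$$\Lambda-1,\qquad\Lambda-1-M,\qquad\Lambda-1-M-\tfrac12(M^2-V)$$

*are at most $C_qv$, $C_qv^2$ and $C_qv^3$, respectively.*

*Proof.* Successive conditioning gives $\mathbb Ee^{tM}\le e^{t^2v^2/2}$ for all real $t$. Hence $\|M\|_q\le C_qv$ and $\|e^{|M|}\|_q\le C_q$. Apply Taylor's theorem and Hölder's inequality. ■

**Lemma 4** *Let $P$ and $Q$ be equivalent on each $\sigma$-field of a filtration $(\mathcal G_j)$, with densities $Z_j=dP/dQ|_{\mathcal G_j}$ and $Z_0=1$. Put*

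$$\mathcal H_j=\mathbb E_Q\big[(\sqrt{Z_{j+1}/Z_j}-1)^2\mid\mathcal G_j\big].$$

*(i) If $\sum_j\mathcal H_j<\infty$ almost surely under both laws, they are equivalent on $\mathcal G_\infty$.*

*(ii) Their total variation distance on $\mathcal G_\infty$ is at most $3(\sum_j\mathbb E_Q\mathcal H_j)^{1/2}$.*

*Proof.* Part (i) is the Kabanov–Liptser–Shiryaev criterion ([8]; [14, Ch. VII, §6]), applied in both directions.

Bounds like (ii) are classical [7, Ch. V], and we include a proof. Stop $Z$ when it first exceeds $4$, and let $U$ be the square root of the stopped process. Then $\mathbb E_QU_j^2=1$ and $\mathbb E_Q[U_{j+1}-U_j\mid\mathcal G_j]\ge-\mathcal H_j$. So $\mathbb E_Q(U_J-1)^2\le2\sum_j\mathbb E_Q\mathcal H_j$. Whether or not stopping has occurred, $(1-Z_J)_+\le2|U_J-1|$. Take expectations and let $J\to\infty$. ■
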